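# Analysing the Window Length of Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free opponent shaping becomes tabular when the meta-policy sees only the last $h$ rounds, at a cost exponential in $h$. We ask how long this window has to be. An opponent with step size $\alpha$ remembers about $1/\alpha$ rounds, which suggests a window of similar length. We show that a deterministic meta-policy with action set $A$ needs only
$$h=(1+o(1))\log_{|A|}\log(1/\alpha)$$
to come within any fixed $\varepsilon$ of a shaper that reads the opponent's parameters. This holds for analytic learning rules with noisy play, in any dimension and with random initialisation. The order is tight in Matching Pennies against a softmax Q-learner, where we also find the exact threshold at which a slow learner becomes exploitable. Randomisation changes the answer in both directions. With unrestricted action probabilities a bounded window suffices, while with a fixed exploration floor the required window is $\Theta(\log(1/\alpha))$.

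## 1 Introduction

Opponent shaping exploits the effect of an agent's actions on what other agents learn [3]. Model-Free Opponent Shaping (M-FOS) [2] poses this as a meta-game whose state is either the opponent's parameters (Case I) or the history of play (Case II). Fung et al. [1] introduced a tabular version, R-FOS, and gave exponential sample complexity bounds for both cases. To run it in Matching Pennies, they cut the history down to the last $h$ rounds. Their bound then grows as $16^h$.

That analysis gives the cost of a window but not its benefit. Here we ask: *how long must the window be for the shaper to do as well as one that sees the opponent's parameters?*

The question matters most when the opponent's step size $\alpha$ is small. Shaping then takes on the order of $1/\alpha$ rounds, and a window covering this period has $\exp(\Theta(1/\alpha))$ values. It turns out that polylogarithmically many values are enough. The shaper can write a counter into its own recent actions and drive that counter with the opponent's exploration noise.

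We make three contributions.

1. For a general class of naive learners, we construct near-optimal deterministic meta-policies with a window of length $(1+o(1))\log_{|A|}\log(1/\alpha)$. We also bound the memory needed by automata and by randomised meta-policies (Theorem 4.8).
2. We prove that a slow softmax Q-learner in Matching Pennies is exploitable exactly when its initial table is pessimistic beyond an explicit threshold (Lemma 5.1).
3. Everywhere beyond that threshold, we prove lower bounds of the same orders as our upper bounds (Theorem 5.4).

## 2 Related Work

**Opponent Shaping:** Brafman and Tennenholtz [5], Fung et al. [1] and Arslantas et al. [6] control a Q-learner by discretising its table, which takes exponentially many states in the table's size. Khan et al. [4] study the shaper's memory empirically. Deng et al. [7] reduce play against mean-based learners to a control problem. We know of no earlier tight bound on the window that shaping requires.

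**Finite Windows under Partial Observation:** Kara and Yüksel [8] bound the loss of a window policy by the rate at which the filter forgets its prior. Forgetting is slow in our setting. Two softmax Q-tables that differ by a common shift generate $h$-round histories at total variation distance $O(\alpha h^2)$. Windows much shorter than $\alpha^{-1/2}$ therefore cannot tell them apart. Our construction does not rely on forgetting.

**Memory in Games and Estimation:** The closest result in form is that of Hansen, Ibsen-Jensen and Neyman [9]. They show that $O(\log n)$ randomly updated memory states nearly secure the value of a zero-sum stochastic game over $n$ rounds. Their memory is internal and their benchmark is the minimax value. Our main bound has no internal memory or randomness, and competes with the best response to a hidden learner.

Several of our tools are borrowed. Storing information in one's own actions comes from bounded-recall games [10, 11]. Using rare events to save memory goes back to [12, 13]; see [14] for deterministic machines. We also use von Neumann's fair coin [15], the fluid limit of a controlled process [19], and storage functions [20]. Lemma 4.5 adapts the universal inputs of Sontag [16] and Sussmann [17].

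## 3 Background

### 3.1 The Meta-Game

The shaper has a finite set $A$ of meta-actions, two of which we name $0$ and $1$. The inner game has a finite set $Z$ of observable outcomes. The opponents' joint parameters $\theta_t\in\mathbb R^d$ start from $\theta_0\sim\mu$.

In round $t$ the shaper picks $a_t$, observes $z_t\sim p(\cdot\mid\theta_t,a_t)$ and receives $r(a_t,z_t)\in[-1,1]$. The opponents then update
$$\theta_{t+1}=\theta_t+\alpha\, g(\theta_t,a_t,z_t).$$
The discount factor is $\gamma=e^{-\rho\alpha}$ for a fixed $\rho>0$, so the shaper's horizon is comparable to the learning time. The value of a meta-policy $\pi$ is
$$V_\alpha(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(a_t,z_t).$$
Let $V^*_\alpha$ be the supremum over meta-policies that see the whole history, including $\theta_0,\dots,\theta_t$. This benchmark dominates both Case I and Case II. We call $\pi$ *$\varepsilon$-optimal* if $V_\alpha(\pi)\ge V_\alpha^*-\varepsilon$.

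Asymptotic notation refers to $\alpha\to0$. Constants may depend on everything except $\alpha$ and the meta-policy.

### 3.2 Windows and Automata

A *window policy* of length $h$ is a map $(A\times Z)^{\le h}\to\Delta(A)$, applied to the last $\min(t,h)$ rounds. In a matrix game the window is the recent joint action history. The policy is *deterministic* if it outputs point masses. It is *$\kappa$-soft* if it always gives every action probability at least $\kappa$.

An *automaton* has a finite set of internal states. Its action is a function of its state, and its next state is a function of its state and the outcome. A deterministic window policy is an automaton with fewer than $(|A||Z|)^{h+1}$ states.

## 4 Window Length Analysis

The analysis has four steps, whose proofs are in Appendix A.

1. We pass to a deterministic control problem.
2. We find a short probe that reveals everything relevant about $\theta_0$.
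3. We turn the probe and its continuation into a finite plan driven by a slow clock.
4. We fit the plan and the clock inside the window.

### 4.1 Assumptions

**Assumption 4.1.** The distribution $\mu$ is supported in a compact box $\Theta_0$. The functions $p$ and $g$ are locally Lipschitz in $\theta$, and $|g|\le C(1+|\theta|)$.

**Assumption 4.2.** Either $\Theta_0$ is a single point, or $p$ and $g$ are real-analytic in $\theta$.

**Assumption 4.3.** Some set $Z_0\subset Z$ satisfies $0<p(Z_0\mid\theta,0)<1$ for all $\theta$.

These assumptions cover randomly initialised softmax Q-learners in one-shot matrix games and tabular softmax REINFORCE learners in finite-horizon stochastic games. Unknown opponent payoffs can be included as constant coordinates of $\theta$. Softmax Q-learning with a bootstrapped maximum, updated once per round from the old table, is covered when its initialisation and payoffs are fixed.

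### 4.2 Step 1: The Fluid Meta-Game

Let $f(\theta,a)$ and $\bar r(\theta,a)$ be the means of $g$ and $r$ under $p(\cdot\mid\theta,a)$. A *control* is a measurable map $u:[0,\infty)\to A$. A *schedule* is a control with finitely many switches. Let $\varphi^u_\tau(\theta)$ solve $\dot\varphi=f(\varphi,u(\tau))$ from $\theta$, and set
$$J(u,\theta)=\rho\int_0^\infty e^{-\rho\tau}\,\bar r(\varphi^u_\tau(\theta),u(\tau))\,d\tau,\qquad W(\theta)=\sup_uJ(u,\theta).$$
Every meta-policy generates a random control $U(\tau)=a_{\lfloor\tau/\alpha\rfloor}$.

**Lemma 4.4.** Uniformly over meta-policies, for each fixed $T$,
$$\mathbb E\max_{t\le T/\alpha}|\theta_t-\varphi^U_{\alpha t}(\theta_0)|=O(\sqrt\alpha),\qquad V_\alpha(\pi)=\mathbb E\,J(U,\theta_0)+o(1).$$
Moreover, $V^*_\alpha\to\mathbb E\,W(\theta_0)$.

### 4.3 Step 2: A Short Probe

Define the cumulative outcome frequencies
$$Y^u_\tau(\theta)=\int_0^\tau p(\cdot\mid\varphi^u_{\tau'}(\theta),u(\tau'))\,d\tau'\in\mathbb R^Z.$$

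**Lemma 4.5.** For every $\varepsilon>0$ there are $\tau_0\in[0,1]$, $\delta>0$, a schedule $u_0$ on $[0,\tau_0)$, and schedules $(u_\theta)_{\theta\in\Theta_0}$ extending $u_0$ with the following properties. Only finitely many of the $u_\theta$ are distinct, and for all $\theta,\theta'\in\Theta_0$,
$$\sup_{\tau\le\tau_0}|Y^{u_0}_\tau(\theta)-Y^{u_0}_\tau(\theta')|\le\delta\quad\Longrightarrow\quad J(u_{\theta'},\theta)\ge W(\theta)-\varepsilon.$$

### 4.4 Step 3: A Plan with a Slow Clock

Fix $\varepsilon$, the objects of Lemma 4.5, and an integer $T\ge2$ with $e^{-\rho T}\le\varepsilon$. Let $R$ be a positive integer, the clock rate. A *record* is a string $\omega\in Z^{\le RT}$ of sampled outcomes.

The *plan* assigns an action $a(\omega)$ to each record. If $|\omega|<R\tau_0$, then $a(\omega)=u_0(|\omega|/R)$. Otherwise $a(\omega)=u_{\hat\theta}(|\omega|/R)$, where $\hat\theta\in\Theta_0$ minimises
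$$\sup_{\tau\le\tau_0}\Big|Y^{u_0}_\tau(\hat\theta)-\frac1R\sum_{i\le R\tau}e_{\omega_i}\Big|.$$
Here $e_z$ is a unit vector, and ties are broken as a fixed function of the first $\lfloor R\tau_0\rfloor$ symbols.

In the next definition, and whenever we verify it, we freeze $\theta_t$ from round $\lceil T/\alpha\rceil$ onwards. This keeps $\theta_t$ in a fixed compact set and does not change the law of $U$ on $[0,T]$.

**Definition 4.6.** A meta-policy *runs the plan with accuracy $\eta$* if the following holds for some integer $L\ge1$ with $R\alpha L\le\eta$.

The rounds split, at stopping times, into *cycles* of $L$ play rounds followed by an *interlude*. The record $\omega$ starts empty. An interlude may produce a *tick*. In that case, at the end of the cycle, the outcome of its last play round is appended to $\omega$ unless $\omega$ is full. Each cycle satisfies two conditions.

- **(i)** Given the past at its start, the expected number of its rounds that lie in the interlude or have $a_t\ne a(\omega)$ is at most $\eta L$. Its last play round uses $a(\omega)$ with probability at least $1-\eta$.
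- **(ii)** Given the past at the end of its play rounds, the tick probability lies between $(1-\eta)R\alpha L$ and $(1+\eta)R\alpha L$.

**Lemma 4.7.** There are $R$ and $\eta>0$, independent of $\alpha$, such that every meta-policy that runs the plan with accuracy $\eta$ is $4\varepsilon$-optimal.

### 4.5 Step 4: Fitting the Plan into the Window

The number of records does not depend on $\alpha$, so only the clock needs growing memory. The clock must create an event of probability about $\alpha$. A deterministic shaper obtains one by waiting for a run of about $\log_2(1/\alpha)$ heads in fair coins extracted from the opponent's play. The current length of the run can be written with about $\log_{|A|}\log(1/\alpha)$ actions.

**Theorem 4.8.** Under Assumptions 4.1–4.3, fix $\varepsilon>0$. There is $\kappa>0$ such that, for all small $\alpha$, each of the following classes contains an $\varepsilon$-optimal meta-policy:

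- **(a)** automata with $O(\log(1/\alpha))$ states;
- **(b)** deterministic window policies with $h\le(1+o(1))\log_{|A|}\log(1/\alpha)$;
- **(c)** $\kappa$-soft window policies with $h=O(\log(1/\alpha))$;
- **(d)** unrestricted window policies with $h=O(1)$.

## 5 Lower Bounds in Matching Pennies

### 5.1 The Environment

Both players choose from $\{+1,-1\}$. If the shaper plays $a$ and the opponent plays $b$, they receive $ab$ and $-ab$ respectively. The outcome is $z=b$. The opponent picks $b$ with probability proportional to $e^{\beta Q(b)}$, where $\beta>0$, and updates
$$Q(b)\leftarrow Q(b)+\alpha\,(-ab-Q(b)).$$
Both entries start at $-q$, with $q\in[-1,1]$. The case $q=1$ is the usual zero initialisation once payoffs are rescaled to $[0,1]$. Assumptions 4.1–4.3 hold.

Write $W$ for the fluid value at this initial table. Let $y=\beta(Q(+1)-Q(-1))/2$, so that the opponent's mean action is $\tanh y$. The proofs for this section are in Appendix B.

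### 5.2 Optimal Shaping Makes a Round Trip

**Lemma 5.1.** If $\beta q\le1+\rho$, then $W=0$. If $\beta q>1+\rho$, then $W>0$.

In the second case, a good shaper has to push the opponent away from uniform play and later bring it back.

**Lemma 5.2.** Suppose $W>0$, and let $T_1=\rho^{-1}\log(4/W)$. For each $\delta>0$ there are $T_2>T_1$ and $\varepsilon_1>0$ with the following property. Every control with $J\ge W-\varepsilon_1$ has $|y|\ge W/4$ at some time in $[0,T_1]$ and $|y|\le\delta$ at some time in $[T_1,T_2]$.

### 5.3 Short Windows Cannot Make a Round Trip

Consider a meta-policy with a finite state $\sigma_t$. It draws $a_t$ from a distribution determined by $\sigma_t$, and computes $\sigma_{t+1}$ from $(\sigma_t,a_t,b_t)$. Holding $y$ at a value $v\in[-\beta,\beta]$ gives a Markov kernel $P_v$ on the states. Its transition graph does not depend on $v$.

Call the meta-policy *fast* if there are $D$ and $p_1$ with $Dp_1^{-D}\le\alpha^{-1/8}$ such that:

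- every edge has probability at least $p_1$ under every $P_v$;
- there are at most $D$ closed communicating classes;
- every state can reach a closed class within $D$ steps, and every closed class has diameter at most $D$.

The average action of a fast meta-policy is effectively a function of $y$. It therefore acts alike on the outward and return journeys.

**Lemma 5.3.** If $W>0$, there is $\varepsilon_1>0$ such that $V_\alpha(\pi)\le W-\varepsilon_1+o(1)$ uniformly over fast meta-policies.

**Theorem 5.4.** If $\beta q\le1+\rho$, alternating between the two actions, which needs $h=1$, is $o(1)$-optimal. If $\beta q>1+\rho$, there is $\varepsilon_0>0$ such that, for all small $\alpha$:

- **(a)** every $\varepsilon_0$-optimal automaton has $\Omega(\log(1/\alpha))$ states;
- **(b)** every $\varepsilon_0$-optimal deterministic window policy has $h\ge\log_4\log(1/\alpha)-O(1)$;
- **(c)** for fixed $\kappa>0$, every $\varepsilon_0$-optimal $\kappa$-soft window policy has $h=\Omega(\log(1/\alpha))$.

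## 6 Results and Discussion

Take Matching Pennies with $\beta q>1+\rho$, and fix $\varepsilon$ and then $\kappa$ small enough. The two theorems give the following.

| Meta-policy | Shortest window | Number of windows |
|---|---|---|
| Unrestricted | $O(1)$ | $O(1)$ |
| Deterministic | $\Theta(\log\log(1/\alpha))$ | $(\log(1/\alpha))^{\Theta(1)}$ |
| $\kappa$-soft | $\Theta(\log(1/\alpha))$ | $\alpha^{-\Theta(1)}$ |

Thus a fixed amount of exploration noise in the shaper makes its smallest adequate table exponentially larger.

**The leading constant.** For deterministic windows in Matching Pennies, our bounds differ by a factor of two. We have not closed this gap. If the shaper's actions are duplicated, the same lower-bound proof gives $h\ge\log_{2|A|}\log(1/\alpha)-O(1)$. Letting $|A|$ grow shows that no smaller universal constant can replace the leading $1$ in Theorem 4.8(b).

**Finding the meta-policy.** At our window length, the factor $16^h$ of [1] is $(\log(1/\alpha))^{4+o(1)}$. Windows are not Markov states, however, and we do not claim that R-MAX finds our policies. Direct search does, given suitable $R$, $T$ and $Z_0$. The policy in (b) then depends on the game only through the map $\omega\mapsto a(\omega)$, and the number of such maps is independent of $\alpha$. Evaluate each on $O(\log(2/\zeta))$ independent meta-episodes of $O(1/\alpha)$ rounds. By Hoeffding's inequality, the empirical best is $2\varepsilon$-optimal with probability at least $1-\zeta$.

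**Scope.** The results are asymptotic in $\alpha$. The constants, and how small $\alpha$ must be, depend on the game and on $\varepsilon$, and we do not bound them. Our opponent is softmax, whereas the experiment in [1] uses a greedy one. A greedy learner with equal initial values above $-1$ and fixed tie-breaking alternates when it keeps losing, so $h=1$ beats it in every round.

## 7 Conclusion

A shaper does not need to remember as much as its opponent does. Against a slow naive learner, a deterministic window of doubly logarithmic length is as good as access to the learner's parameters. Matching Pennies already requires a window of that order. The length is set by the need to keep time, which is why it depends so strongly on how the shaper may randomise.

## Appendix A: Proofs for Section 4

### A.1 Step 1: Proof of Lemma 4.4

By linear growth, discrete and fluid trajectories from a compact set stay in a fixed compact set up to time $T$, that is, round $T/\alpha$. On that set Grönwall's inequality gives
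$$\sup_{\tau\le T}|\varphi^u_\tau(\theta)-\varphi^{u'}_\tau(\theta')|\le C_T\big(|\theta-\theta'|+\mathrm{Leb}\{\tau\le T:u(\tau)\ne u'(\tau)\}\big).\tag{1}$$
Times after $T$ contribute at most $e^{-\rho T}$ to $|J|$. Hence the functions $J(u,\cdot)$ are equicontinuous on compact sets, $W$ is continuous, and $W$ is also the supremum over schedules. In particular, a finite list of schedules attains $W$ to any given accuracy on any given compact set.

Write $\theta_t=\theta_0+\alpha\sum_{i<t}f(\theta_i,a_i)+M_t$. The martingale $M$ has increments $O(\alpha)$, so Doob's inequality gives $\mathbb E\max_{t\le T/\alpha}|M_t|=O(\sqrt\alpha)$. The fluid path satisfies the same recursion with $M_t$ replaced by an $O(\alpha)$ error. Grönwall's inequality, applied pathwise, gives the first claim.

For the second claim, replace each reward by its conditional mean $\bar r(\theta_t,a_t)$ and use
$$(1-\gamma)\gamma^t=\rho\int_{\alpha t}^{\alpha(t+1)}e^{-\rho\tau}d\tau.$$
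The error is at most $C_T\sqrt\alpha+2e^{-\rho T}$ for every $T$. This also gives $\limsup V_\alpha^*\le\mathbb E\,W(\theta_0)$. For the reverse bound, a shaper that sees $\theta_0$ can follow the best schedule from the finite list. ∎

### A.2 Step 2: Proof of Lemma 4.5

If $\Theta_0$ is a point, take $\tau_0=0$ and an $\varepsilon$-optimal schedule.

Otherwise $p$ and $g$ are analytic. The flow of each $f(\cdot,a)$ exists for all real times and is analytic in time and initial point. We use Frisch's theorem [18]: *the ring of germs of real-analytic functions along a compact box is Noetherian.*

Call two points *equivalent* if their values of $Y^u_\tau$ agree for all schedules $u$ and all $\tau$. Equivalent points have the same $J$ under every schedule.

Inequivalent points are separated by arbitrarily short schedules. To see this, fix the action sequence of a separating schedule. The difference between the two final values of $Y$ is an analytic function of the durations and is not identically zero. It is therefore nonzero at some arbitrarily small positive durations.

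Fix $\bar\tau\in(0,1]$. We build schedules $v_0,v_1,\dots$ of finite length, starting with the empty one. Let $F_j(\theta,\theta')$ be the squared distance between the final values of $Y^{v_j}$ from $\theta$ and from $\theta'$. Each $F_j$ is analytic.

Suppose some pair in $\Theta_0^2$ has $F_0=\dots=F_j=0$ but reaches inequivalent points under $v_j$. Form $v_{j+1}$ by appending a schedule of length at most $2^{-j-1}\bar\tau$ that separates those points. Then $F_{j+1}$ is nonzero at this pair, so it lies outside the ideal generated by $F_0,\dots,F_j$. By Frisch's theorem the process stops.

Let $u_0$ be the last schedule, $\tau_0\le\bar\tau$ its length, and $\theta^+=\varphi^{u_0}_{\tau_0}(\theta)$. The function
$$\sup_v|J(v,\theta^+)-J(v,\theta'^+)|$$
is continuous on $\Theta_0^2$. It vanishes wherever the continuous function $\sup_{\tau\le\tau_0}|Y^{u_0}_\tau(\theta)-Y^{u_0}_\tau(\theta')|$ vanishes. By compactness there is $\delta>0$ such that the first is at most $\varepsilon/4$ whenever the second is at most $\delta$.

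Choose $v_\theta$ from a finite list so that $J(v_\theta,\theta^+)\ge W(\theta^+)-\varepsilon/4$. Let $u_\theta$ be $u_0$ followed by $v_\theta$. For a $\delta$-close pair, $J(v_{\theta'},\theta^+)\ge W(\theta^+)-3\varepsilon/4$. Therefore
$$J(u_{\theta'},\theta)\ge W(\theta)-\tfrac34\varepsilon-2\rho\bar\tau-|W(\theta^+)-W(\theta)|.$$
We have $|\theta^+-\theta|\le C\bar\tau$ whatever the probe is. So the last two terms total at most $\varepsilon/4$ if $\bar\tau$ was chosen small enough. ∎

### A.3 Step 3: Proof of Lemma 4.7

If the lemma fails, there is a sequence of counterexamples with $R\to\infty$ and $\eta\to0$. Along it $\alpha\le\alpha L\le\eta/R\to0$. In this proof, $o(\cdot)$ is meant in probability along the sequence, uniformly in $\tau\le T$.

The first $\lceil T/(\alpha L)\rceil+1$ cycles cover all rounds up to $T/\alpha$. By (i) and Markov's inequality, they contain $o(1/\alpha)$ interlude or deviating rounds, and an $o(1)$ fraction of them deviate in the last play round. So the number $k(\tau)$ of cycles completed by round $\tau/\alpha$ satisfies $\alpha Lk(\tau)=\tau+o(1)$.

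Let $t_i$ be the last play round of cycle $i$, and let $\xi_i$ indicate its tick. Condition on the history up to and including $a_{t_i}$. By (ii), the vector $R^{-1}\xi_ie_{z_{t_i}}$ has mean within $\eta\alpha L$ of $\alpha L\,p(\cdot\mid\theta_{t_i},a_{t_i})$. Its second moment is at most $2\alpha L/R$. These second moments sum to $O(1/R)$, so Doob's inequality gives
$$\frac1R\sum_{i\le k(\tau)}\xi_ie_{z_{t_i}}=\alpha L\sum_{i\le k(\tau)}p(\cdot\mid\theta_{t_i},a_{t_i})+o(1)=Y^U_\tau(\theta_0)+o(1).\tag{2}$$
The second equality uses the preceding paragraph, Lemma 4.4, and the fact that $\theta$ moves by $O(\alpha L)$ during the play rounds of a cycle.

Summing the coordinates in (2) shows that the record at time $\tau$ has length $R\tau+o(R)$. Since $u_0$ has finitely many switches, $U=u_0$ on $[0,\tau_0)$ outside a set of measure $o(1)$. Then (1) and (2) give
$$\frac1R\sum_{i\le R\tau}e_{\omega_i}=Y^{u_0}_\tau(\theta_0)+o(1)\qquad(\tau\le\tau_0).$$
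With probability tending to one, $\hat\theta$ is therefore defined before time $T$ and the pair $(\theta_0,\hat\theta)$ satisfies the hypothesis of Lemma 4.5.

The schedules $u_\theta$ have finitely many switching times in total. So $U=u_{\hat\theta}$ on $[0,T]$ outside a set of measure $o(1)$. By (1),
$$J(U,\theta_0)\ge W(\theta_0)-\varepsilon-2e^{-\rho T}-o(1).$$
Taking expectations and applying Lemma 4.4 bounds the limiting loss by $3\varepsilon$, a contradiction. ∎

### A.4 Step 4: Proof of Theorem 4.8

Apply Lemma 4.7 with $\varepsilon/5$ in place of $\varepsilon$, and fix the resulting $R$ and $\eta$.

**Calibration.** Suppose we are given a base $B\ge2$, a block length $\ell$ and a target $L_0$, with $\ell\le L_0=O(\log(1/\alpha))$. Choose the integer $\nu$ with $R\alpha L_0\le B^{-\nu}<BR\alpha L_0$. Let $L$ be the least multiple of $\ell$ with $R\alpha L\ge B^{-\nu}$. For small $\alpha$,
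$$1\le\nu\le\log_2(1/\alpha),\qquad L_0\le L\le BL_0+\ell,\qquad 1-\frac\ell{L_0}\le\frac{B^{-\nu}}{R\alpha L}\le1.\tag{3}$$
In particular $R\alpha L\to0$.

**The deterministic interlude.** Take $B=2$. The interlude starts a counter at zero and proceeds in *passes* of a fixed length. Two designated consecutive rounds of each pass use action $0$. Their outcomes determine a verdict:

- *up* if only the first lies in $Z_0$;
- *stop* if only the second lies in $Z_0$;
- *stay* otherwise.

At the end of the pass, *up* increments the counter and *stop* ends the interlude without a tick. If the counter reaches $\nu$, the interlude ends with a tick.

By Assumption 4.3 and compactness, $p(Z_0\mid\theta_t,0)$ is bounded away from $0$ and $1$. It changes by $O(\alpha)$ per round. Given any past, *up* and *stop* thus have probabilities bounded below, with ratio $1+O(\alpha)$. The expected number of passes is therefore $O(1)$, and the tick probability is
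$$(1/2+O(\alpha))^\nu=2^{-\nu}(1+o(1)).\tag{4}$$

**(a)** Use passes of two rounds, $\ell=1$, and a large constant $L_0$. Play $a(\omega)$ in every play round. Condition (i) holds because the expected interlude length is $O(1)$. Condition (ii) follows from (3) and (4). The automaton stores the record, the last play outcome, the previous outcome, its position in the play phase or pass, and the counter. This takes $O(\nu)$ states.

**(b)** Let $\lambda=\log_{|A|}\log(1/\alpha)$ and $k=\lceil\lambda^{1/4}\rceil$. The shaper's actions come in blocks of length $\ell=(k+1)^2+1$, of the form
$$1\,0^{k+1}\ \ 1\,c_1\ \ 1\,c_2\ \cdots\ 1\,c_k,\qquad c_i\in A^k.$$
A run of $k+1$ zeros occurs only at the displayed position. Any $2\ell$ consecutive actions therefore reveal the block boundaries.

Call $c_1$ the *header* and $c_2\cdots c_k$ the *body*. A body can hold one digit in base $|A|^{k(k-1)}$. Let $n$ be the least integer with $|A|^{k(k-1)n}\ge\log_2(1/\alpha)$. Then $n$ digits hold every counter value below $\nu$. Also $n\to\infty$ and $n\ell=(1+o(1))\lambda$.

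Take $L_0=kn\ell$. In a play block the body repeats $a(\omega)$. A pass consists of $n$ blocks whose bodies spell the counter's value at the start of that pass, least significant digit first. The second and third rounds of the pass give its verdict.

An $O(1/k)$ fraction of the play rounds deviate, and the last one does not. The expected interlude length is $O(n\ell)=O(L/k)$. With (3) and (4), this gives (i) and (ii) for small $\alpha$.

It remains to compute each action from the window. The header of a block encodes the following, as of the start of that block:

- the record and the last play outcome;
- whether the block belongs to the play phase, a first pass or a later pass, and its index there;
- the verdict of the current pass, if already known;
- a carry bit;
- a bit saying whether the earlier digits of this pass all agree with those of $\nu-1$.

There are $O(kn)=O(k^3)$ possible values. They fit in $A^k$ for small $\alpha$.

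In a first pass all digits are zero. In a later pass, each digit is the digit $n$ blocks earlier plus the carry, reduced modulo the base. The carry at the start of a pass is $1$ exactly when the previous verdict was *up*. It remains $1$ as long as the digits written are zero. The agreement bit and the last digit determine whether an *up* completes the count.

Thus the next header is a function of the preceding block's actions and outcomes. The next body is a function of that header and the block $n$ places back. A window of length
$$h=(n+1)\ell=(1+o(1))\lambda$$
contains the last $n$ complete blocks and the current partial block, so it determines the next action. When $t<h$ the window is the entire history. Windows that never occur may be assigned any action.

**(c) and (d)** We first need a synchronisation word. For every large $\Lambda$ there is $S\in\{0,1\}^\Lambda$ with the following property. Concatenate constant blocks $a^\Lambda$ and non-adjacent copies of $S$ in any way. Then every length-$\Lambda$ substring, other than those copies, differs from $S$ in at least $\Lambda/3$ places.

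To prove this, choose $S$ uniformly at random. A substring is specified by an offset and the types of the two blocks it meets, giving $O(\Lambda)$ cases. In each case, every $S_i$ is compared with a constant or with $S_{i+j}$ for one fixed $j\ne0$. Reveal $S$ in the direction that exposes $S_{i+j}$ before $S_i$. Each comparison is then a mismatch with conditional probability at least $1/2$. So each case fails with probability at most $e^{-\Lambda/18}$, and a union bound gives the claim.

A cycle now has the following nominal actions: $L/\Lambda$ blocks $a(\omega)^\Lambda$, a coin block $0^\Lambda$, the word $S$, and a fixed number of blocks $0^\Lambda$ or $1^\Lambda$ spelling the updated record in binary.

For (d), take $\Lambda$ and $L/\Lambda$ to be large constants. Replace the first action of the coin block by $1$ with probability $R\alpha L$, and count this event as a tick.

For (c), take $\Lambda=\lceil C_1\log(1/\alpha)\rceil$. Calibrate with $B=|A|$, $\ell=\Lambda$ and $L_0=C_2\Lambda$, where $C_1$ and $C_2$ are large constants. Play uniformly in the first $\nu\le\Lambda/24$ rounds of the coin block, and tick if all these actions are $1$. In every other round, replace the nominal action by a uniform one with probability $\kappa|A|=\min(\eta/2,1/24)$.

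With perfect recall, both procedures satisfy (i) and (ii). Consider the event that, in the first $\alpha^{-2}$ rounds, every $\Lambda$ consecutive actions differ from the nominal ones in fewer than $\Lambda/6$ places. This always holds in (d). In (c) it has probability $1-o(1)$ for large $C_1$, by Hoeffding's inequality and a union bound.

On this event, the copies of $S$ are exactly the substrings at distance less than $\Lambda/6$ from $S$, and majority votes recover the record. A window two cycles long then determines the position in the cycle, the record, and the current cycle's outcomes and coins.

Define the window policy by this decoding, and let it play uniformly when decoding is impossible. In (c) it is $\kappa$-soft. It can be coupled to agree with the perfect-recall procedure for $\alpha^{-2}$ rounds with probability $1-o(1)$, so their values differ by $o(1)$. ∎

## Appendix B: Proofs for Section 5

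### B.1 The Fluid Equations

Put $x=-a$ and
$$m=\tanh y,\qquad \psi=\log\cosh y,\qquad s=-\tfrac\beta2\big(Q(+1)+Q(-1)\big),\qquad w=s+\psi.$$
The table stays in $[-1,1]^2$, so $|y|,|s|\le\beta$. Initially $y=0$ and $s=w=\beta q$.

The fluid dynamics are $\dot Q(\pm1)=\frac{1\pm m}2(\pm x-Q(\pm1))$, and the reward is $\bar r=-xm$. Taking the difference and the sum gives $2\dot y=\beta x-y+ms$ and $-2\dot s=m(\beta x-y)+s$. Hence
$$2\dot y=\beta x-y+ms,\qquad 2\dot w=-(1-m^2)s,\qquad \beta\bar r=-2\dot\psi-my+m^2s.\tag{5}$$

The dynamics and reward are affine in $x$. By the standard chattering approximation, allowing $x(\tau)\in[-1,1]$ does not change $W$. The control $x=0$ earns zero from any table, so $W\ge0$.

### B.2 Proof of Lemma 5.1

Let $k=1+\rho$. Integrating (5) by parts gives
$$\frac\beta\rho J=\int_0^\infty e^{-\rho\tau}\big(m^2s-my-2\rho\psi\big)\,d\tau.\tag{6}$$

Suppose $\beta q\le k$. Since $my\ge m^2$ and $2\psi=-\log(1-m^2)\ge m^2$, the bracket in (6) is at most $m^2(s-k)$. Define
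$$\Phi(w)=2\int_{-\infty}^w(e^{2(v-k)}-1)_+\,dv.$$
By (5) and the identity $e^{2\psi}(1-m^2)=1$,
$$-\dot\Phi=sG,\qquad\text{where } G=(e^{2(s-k)}-1+m^2)_+.$$
We claim that $m^2(s-k)\le sG$.

- If $s\ge k$, then $G\ge m^2$, so $sG\ge sm^2$.
- If $0\le s<k$, the left side is nonpositive and the right side is nonnegative.
- If $s<0$, then $G\le m^2$, so again $sG\ge sm^2$.

As $\Phi\ge0$ and $\Phi(\beta q)=0$, it follows that
$$\frac\beta\rho J\le-\int_0^\infty e^{-\rho\tau}\dot\Phi\,d\tau=\Phi(\beta q)-\rho\int_0^\infty e^{-\rho\tau}\Phi\,d\tau\le0.$$

Now suppose $\beta q>k$. Prescribe $y(\tau)=c\,\tau(\tau_1-\tau)$ on $[0,\tau_1]$ and $y=0$ afterwards. Solve the second equation in (5) for $w$, and define $x$ by the first. For small $\tau_1$ and $c>0$, we have $|x|\le1$, and $s-k\ge(\beta q-k)/2$ on $[0,\tau_1]$. The bracket in (6) equals $y^2(s-k)+O(y^4)$. For small $c$ it is positive on $(0,\tau_1)$, and it is zero afterwards. So $J>0$. ∎

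### B.3 Proof of Lemma 5.2

Set $\varepsilon_1=\min(W/2,e^{-\rho T_2})$, with $T_2$ chosen below. Since $|\bar r|\le\min(1,|y|)$,
$$W/2\le J\le\max_{\tau\le T_1}|y(\tau)|+W/4.$$
This proves the first assertion.

For the second, let $H=e^{2w}-2s$, which is bounded over all tables in $[-1,1]^2$. From (5), $\dot H=-se^{2s}+(1-m^2)s+2\dot\psi$. Therefore
$$\beta\bar r+\dot H=-my-s(e^{2s}-1)\le-y\tanh y.\tag{7}$$

Let $F(\tau)=\rho\int_\tau^\infty e^{-\rho(\tau'-\tau)}\bar r\,d\tau'\in[-1,1]$ be the continuation value. Switching to $x=0$ at time $\tau$ earns $J-e^{-\rho\tau}F(\tau)$, which is at most $W$. So $F(\tau)\ge-\varepsilon_1e^{\rho\tau}$. Since $\bar r=F-\dot F/\rho$, we get $\int_0^{T_2}\bar r\,d\tau\ge-3/\rho$. Integrating (7) now gives
$$\int_0^{T_2}y\tanh y\,d\tau\le3\beta/\rho+2\sup|H|.$$
The right side does not depend on $T_2$. Choose $T_2$ so that $(T_2-T_1)\,\delta\tanh\delta$ exceeds it. ∎

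### B.4 Proof of Lemma 5.3

Apply Lemma 5.2 with $\delta=\frac W{20}e^{-(2+\beta)T_1}$ to obtain $T_2$ and $\varepsilon_1$. Let $K=Dp_1^{-D}\le\alpha^{-1/8}$. Divide the rounds into blocks of length $\ell=\lceil\alpha^{-1/2}\rceil$, and consider the blocks that start by round $(T_2+1)/\alpha$. Write
$$\hat y_j=y_{j\ell},\qquad \Delta_j=\frac{\hat y_{j+1}-\hat y_j}{\alpha\ell},\qquad x(\sigma)=-\mathbb E[a\mid\sigma].$$
Each increment of $y_t$ has size at most $\alpha\beta$ and conditional mean
$$\tfrac\alpha2\big(\beta x(\sigma_t)-y_t+m_ts_t\big).\tag{8}$$

**Averaging.** The expected time to enter a closed class is at most $K$. So with probability $1-o(1)$ this happens by round $\ell$.

For a closed class $\mathcal C$ and a level $v$, let $\bar x_{\mathcal C}(v)$ be the stationary mean of $x$ under $P_v$ on $\mathcal C$. Fix a reference state in $\mathcal C$. Let $\chi(\sigma)$ be the expected sum of $x-\bar x_{\mathcal C}(v)$ under $P_v$, from $\sigma$ until the reference state is hit. The expected hitting time is at most $K$, so $|\chi|\le2K$. On $\mathcal C$,
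$$x-\bar x_{\mathcal C}(v)=\chi-P_v\chi.\tag{9}$$
At the reference state, (9) is the cycle formula for the stationary distribution. Elsewhere it follows by conditioning on the first step.

For each block, class and $v\in\alpha\ell\mathbb Z\cap[-\beta,\beta]$, consider the martingale sum over the block of
$$\mathbf 1\{\sigma_t\in\mathcal C\}\big(\chi(\sigma_{t+1})-P_{y_t}\chi(\sigma_t)\big).$$
By Azuma's inequality its absolute value exceeds $4K\ell^{2/3}$ with probability at most $2e^{-\ell^{1/3}/2}$. The same probability bound applies to the martingale part of $y$ exceeding $2\alpha\beta\ell^{2/3}$ over a block. There are polynomially many such sums in $1/\alpha$, so with probability $1-o(1)$ all of them are within these bounds.

Work on these events, and let $\mathcal C$ be the class entered. Suppose $j\ge1$ and $|\hat y_j-v|\le(\beta+1)\alpha\ell$ for a grid point $v$. Throughout block $j$ we have $|(P_{y_t}-P_v)\chi|=O(K\alpha\ell)$. Summing (9) and telescoping shows that the block average of $x(\sigma_t)$ is
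$$\bar x_{\mathcal C}(v)+O(K\ell^{-1/3}+K\alpha\ell)=\bar x_{\mathcal C}(v)+O(\alpha^{1/24}).$$
Since $|ms|\le\beta|y|$, (8) gives
$$\big|\Delta_j-\tfrac\beta2\bar x_{\mathcal C}(v)\big|\le\tfrac{1+\beta}2|v|+O(\alpha^{1/24}).$$
Apply this to two blocks with a common grid point. For $i,j\ge1$,
$$|\hat y_i-\hat y_j|\le\beta\alpha\ell\quad\Longrightarrow\quad|\Delta_i-\Delta_j|\le(1+\beta)|\hat y_j|+O(\alpha^{1/24}).\tag{10}$$

**No round trip.** By Lemma 4.4, we may also assume that $y_t$ stays within $\alpha^{1/4}$ of the fluid path of $U$ on these blocks. Suppose that $J(U)\ge W-\varepsilon_1$, so that the fluid path makes the round trip of Lemma 5.2. As (10) is invariant under a change of sign, assume the excursion is positive.

Let $j_1$ be the first index with $\hat y_{j_1}\ge W/8$. Then $\alpha\ell j_1\le T_1$, and some $j_2>j_1$ has $\hat y_{j_2}\le2\delta$. Let $j_0$ be the last index before $j_1$ with $\hat y_{j_0}\le2\delta$. It exists because $\hat y_0=0$.

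For $j_0<j<j_1$ we have $\hat y_{j_2}<\hat y_j<\hat y_{j_1}$. So some $i\in[j_1,j_2)$ has $\hat y_i\ge\hat y_j>\hat y_{i+1}$. For this $i$, $\Delta_i<0$ and $|\hat y_i-\hat y_j|\le\beta\alpha\ell$. Since $\hat y_j>2\delta$, (10) gives $\Delta_j\le(2+\beta)\hat y_j$ for small $\alpha$. Iterating from $j_0+1$ yields
$$\frac W8\le\hat y_{j_1}\le(2\delta+\beta\alpha\ell)\,e^{(2+\beta)T_1}=\frac W{10}+o(1),$$
a contradiction.

Thus $J(U)<W-\varepsilon_1$ with probability $1-o(1)$, uniformly over fast meta-policies. Lemma 4.4 completes the proof. ∎

### B.5 Proof of Theorem 5.4

By Lemma 4.4, $V^*_\alpha\to W$.

If $\beta q\le1+\rho$, then $W=0$. Under alternation, consecutive expected rewards cancel up to $O(\alpha)$, so its value is $O(\alpha)$.

Otherwise take $\varepsilon_0=\varepsilon_1/2$ from Lemma 5.3. For small $\alpha$, no $\varepsilon_0$-optimal meta-policy is fast. Each opponent action always has probability at least $p_0=1/(1+e^{2\beta})$.

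An automaton with $N$ states meets the three graph conditions with $D=N$ and $p_1=p_0$. If it is not fast, then $(2/p_0)^N\ge Np_0^{-N}>\alpha^{-1/8}$. This proves (a).

A deterministic window policy is an automaton with $N<4^{h+1}$, which proves (b).

For a $\kappa$-soft window policy we may assume $h\ge1$. Every full window can be reached from every window in $h$ steps, so the full windows form the only closed class. The graph conditions hold with $D=h$ and $p_1=\kappa p_0$. If the policy is not fast, then $(2/(\kappa p_0))^h>\alpha^{-1/8}$. This proves (c). ∎
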